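# A SHORT PROOF OF BAYES INCONSISTENCY IN THE DISCRETE CASE

Claude

*Autonomous unpublished manuscript*

Freedman and Diaconis showed that, for data on the integers, the posterior can converge almost surely to a wrong distribution. This happens for a tail-free prior mixed with a point mass, and for a countable mixture of tail-free priors. Both results, and their Dirichlet versions, are proved here by bounding every likelihood in terms of the largest observation. The priors are explicit. A separate short argument gives almost sure convergence in a Dirichlet example where only convergence in probability had been obtained.

*Key words and phrases.* Posterior consistency, tail-free priors, Dirichlet priors, sample maximum.

**1. Introduction.** Mixing can destroy the consistency of tail-free priors, as Freedman and Diaconis (1983) discovered. This note gives shorter proofs of their two inconsistency theorems. Definitions and background come first.

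Write $\Lambda$ for the set of probabilities on $\{1,2,\dots\}$. It carries the weak topology, which here is that of coordinatewise convergence. Under $\lambda^\infty$, the observations $X_1,X_2,\dots$ are independent with law $\lambda$. Abbreviate $\mathbf X=(X_1,\dots,X_n)$. For a prior $\mu$ on $\Lambda$, the likelihood, marginal likelihood and posterior are

$$\lambda^\infty\{\mathbf X\}=\prod_{k=1}^n\lambda(X_k),\qquad P_\mu\{\mathbf X\}=\int\lambda^\infty\{\mathbf X\}\,\mu(d\lambda),\qquad \mu^{(n)}(d\lambda)=\frac{\lambda^\infty\{\mathbf X\}\,\mu(d\lambda)}{P_\mu\{\mathbf X\}}.$$

Call $(\theta,\mu)$ *consistent* when $\mu^{(n)}$ tends weakly to the point mass $\delta_\theta$, almost surely under $\theta^\infty$.

A prior is *tail-free* when it makes the *cuts* $C_i=\lambda(i)/[1-\lambda(1)-\dots-\lambda(i-1)]$ independent. The Dirichlet prior $D(\alpha)$ is an example. Its parameter $\alpha$ is a measure of finite mass $\|\alpha\|$, and throughout $\alpha(i)>0$ for all $i$. These Dirichlet priors have full support and are consistent at every $\theta$. So is the tail-free prior with uniform cuts. See Freedman (1963) and Ferguson (1974).

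Doob (1949) proved consistency at $\mu$-almost every $\theta$, and Freedman (1963) showed that full support does not give it at every $\theta$. For continuous data there is a very quick example involving a mixture. It is due to Ferguson and is reported in Freedman and Diaconis (1983); Linero (2026) gives a recent generalization. That example rests on the absence of ties in the sample, so it does not carry over to the integers. For the two discrete theorems, I know of no earlier proof other than the original one.

The true law $\theta$ and the false limit $\phi$ will be subject to one condition each:

$$\theta\{i: i\ge m\}\ge m^{-1/3}\quad\text{for all large } m; \tag{1}$$

$$\phi(i)\ge (i+1)^{-p}\quad\text{for some } p>0 \text{ and all } i. \tag{2}$$

One pair of distinct probabilities that will serve is

$$\theta(i)=i^{-1/3}-(i+1)^{-1/3},\qquad \phi(i)=1/[i(i+1)].$$

Another is the pair of Freedman and Diaconis, which is positive everywhere and has $\theta(i)=\phi(i)=1/[i(\log i)^2]$ for $i\ge10$. Thus the next two results contain their Propositions 1 and 2.

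PROPOSITION 1. *Let $\nu$ be the tail-free prior with uniform cuts, or the prior $D(\alpha)$ with $\alpha(i)=2^{-i}$. Assume* (1) *and* (2). *Fix $0<\varepsilon<1$ and put $\mu=(1-\varepsilon)\nu+\varepsilon\delta_\phi$. Then $\mu^{(n)}\{\phi\}\to1$ almost surely under $\theta^\infty$. In particular, $(\theta,\mu)$ is inconsistent if $\theta\ne\phi$.*

The reason is that one observation of size $M$ costs $\nu$ a factor $2^{-M}$, while the whole sample costs $\phi$ at worst $(M+1)^{-pn}$. The largest observation is eventually at least $n^2$, so $\phi$ wins.

The same comparison works when every component of the prior is consistent.

PROPOSITION 2. *Assume* (1) *and* (2). *Let $\mu_j$ be the tail-free prior $D(\alpha_j)$, where*

$$\alpha_j(i)=2^{-i}+j\,\phi(i)\,1\{i\le j\},$$

*and put $\mu=\sum_{j\ge1}\mu_j/[j(j+1)]$. Then $\mu^{(n)}\to\delta_\phi$ almost surely under $\theta^\infty$. In particular, $(\theta,\mu)$ is inconsistent if $\theta\ne\phi$.*

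Several ingredients come from Freedman and Diaconis: the attention to the maximum, the first bound in Lemma 2 below, and Dirichlet parameters that follow $\phi$ up to $j$ and then fall off geometrically. A sketch in their Section 5 also compares $\phi^\infty\{\mathbf X\}$ with a power of $\phi$ at the maximum, with high probability.

Two changes shorten the argument. First, $\phi^\infty\{\mathbf X\}$ is bounded below by a function of the maximum, for every sample. This one line replaces their Lemmas 2–4, with the accompanying exceptional sets, and removes their relative entropy condition linking $\theta$ to $\phi$. Second, the countable mixture is split at the maximum rather than at $n$. This removes the inductive choice of the $\mu_j$ and the auxiliary sets of strings on which that choice depends.

Sections 2–4 contain the complete proofs. Section 5, which is not needed for them, treats priors with longer tails and answers a question left open in the 1983 paper.

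**2. Two estimates.** Let $M=M_n=\max\{X_1,\dots,X_n\}$. In Sections 2–4, the sampling law enters only through the first lemma.

LEMMA 1. *Assume* (1). *Almost surely under $\theta^\infty$, we have $M\ge n^2$ for all large $n$, and hence*

$$2^{-M}(M+1)^{qn}\to0\quad\text{for every } q>0.$$

PROOF. For large $n$,

$$\theta^\infty\{M<n^2\}\le(1-n^{-2/3})^n\le\exp(-n^{1/3}).$$

This is summable, so the Borel–Cantelli lemma gives the first claim. The second follows because $n\le\sqrt M$ and $\sqrt M\log(M+1)=o(M)$. □

LEMMA 2. *For every sample, every prior $\nu$, and every $\phi$ satisfying* (2),

$$P_\nu\{\mathbf X\}\le\int\lambda(M)\,\nu(d\lambda)\qquad\text{and}\qquad\phi^\infty\{\mathbf X\}\ge(M+1)^{-pn}.$$

PROOF. One factor of $\lambda^\infty\{\mathbf X\}$ is $\lambda(M)$, and the others are at most 1. Each factor of $\phi^\infty\{\mathbf X\}$ is at least $(M+1)^{-p}$. □

**3. The first construction.** Here is the proof of Proposition 1. With independent uniform cuts, $\lambda(i)=C_i\prod_{k<i}(1-C_k)$ has mean $2^{-i}$. Under $D(\alpha)$ the mean is $\alpha(i)/\|\alpha\|$, which is again $2^{-i}$. By Bayes' rule and the two lemmas,

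$$1-\mu^{(n)}\{\phi\}\le\frac{P_\nu\{\mathbf X\}}{\varepsilon\,\phi^\infty\{\mathbf X\}}\le\varepsilon^{-1}\,2^{-M}(M+1)^{pn}\to0$$

almost surely. □

**4. The second construction.** Two standard facts about $D(\alpha)$ are used (Ferguson, 1974). First, $\lambda(i)$ has a beta distribution, with mean $\alpha(i)/\|\alpha\|$ and variance at most $1/\|\alpha\|$. Second, the posterior is $D(\alpha+\delta_{X_1}+\dots+\delta_{X_n})$. Multiplying the successive posterior means gives

$$P_{D(\alpha)}\{\mathbf X\}=\prod_{k=1}^n\frac{\alpha(X_k)+\#\{h<k:X_h=X_k\}}{\|\alpha\|+k-1}\ge\prod_{k=1}^n\frac{\alpha(X_k)}{\|\alpha\|+n-1}. \tag{3}$$

Turn to Proposition 2, and note that $1\le\|\alpha_j\|\le j+1$. By Bayes' rule,

$$\mu^{(n)}=\sum_j w_j\,\mu_j^{(n)},\qquad w_j=\frac{P_{\mu_j}\{\mathbf X\}}{j(j+1)\,P_\mu\{\mathbf X\}}.$$

Fix a sample sequence for which the conclusions of Lemma 1 hold, and take $n$ so large that $M\ge n^2$.

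*The components with $j<M$ lose their weight.* For these $j$, Lemma 2 gives $P_{\mu_j}\{\mathbf X\}\le\alpha_j(M)/\|\alpha_j\|\le2^{-M}$. For $j=M$, each factor on the right of (3) is at least $M\phi(X_k)/(M+n)\ge\phi(X_k)/2$. Therefore

$$P_\mu\{\mathbf X\}\ge\frac{2^{-n}\phi^\infty\{\mathbf X\}}{M(M+1)}\ge(M+1)^{-(p+3)n}.$$

The prior weights add to 1, so

$$\sum_{j<M}w_j\le2^{-M}(M+1)^{(p+3)n}\to0. \tag{4}$$

*The remaining components stay near $\phi$.* Fix $i$. Write $\mu_j^{(n)}=D(\beta)$, where $\beta=\alpha_j+\delta_{X_1}+\dots+\delta_{X_n}$. For $j\ge i$,

$$0\le\frac{\beta(i)}j-\phi(i)\le\frac{n+1}j,\qquad\frac{\|\beta\|}j=\phi\{1,\dots,j\}+\frac{n+1}j.$$

As $n\to\infty$, then, $\beta(i)/j\to\phi(i)$ and $\|\beta\|/j\to1$, uniformly in $j\ge n^2$. So the mean of $\lambda(i)$ under $\mu_j^{(n)}$ tends to $\phi(i)$ and its variance tends to 0, with the same uniformity. By Chebyshev's inequality in finitely many coordinates, every open neighborhood $N$ of $\phi$ satisfies

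$$\inf_{j\ge n^2}\mu_j^{(n)}(N)\to1. \tag{5}$$

Since $M\ge n^2$, (4) and (5) give $\mu^{(n)}(N)\to1$. □

**5. Priors with longer tails.** Freedman and Diaconis also treat $D(\alpha)$ with $\alpha(i)=1/i^2$. They sketch convergence to $\delta_\phi$ in probability, and leave open whether it holds almost surely. It does, by the next result. The proof replaces Lemma 2 by a change of measure, a standard device in this subject; compare Schwartz (1965) and Barron, Schervish and Wasserman (1999).

PROPOSITION 3. *Let $\nu$ be any prior, and let $b_1<b_2<\cdots$ be positive integers such that*

$$\int\lambda\{i:i>b_j\}\,\nu(d\lambda)\le2^{-j}\quad\text{for all } j.$$

*Suppose that $\theta\{i:i>b_j\}\ge j^{-1/3}$ for all large $j$, and that $\theta(i)\le K\phi(i)$ for some constant $K$ and all $i$. Then $\mu^{(n)}\to\delta_\phi$ almost surely under $\theta^\infty$ in each of the following cases:*

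(a) *$\mu=(1-\varepsilon)\nu+\varepsilon\delta_\phi$, with $0<\varepsilon<1$;*

(b) *$\nu=D(\alpha)$ and $\mu=\sum_j\mu_j/[j(j+1)]$, where $\mu_j=D(\alpha_j)$ and $\alpha_j(i)=\alpha(i)+j\phi(i)1\{i\le b_j\}$.*

PROOF. Let $J=J_n$ be the least $j$ with $M\le b_j$. As in Lemma 1, almost surely $J>n^2$ for all large $n$. Fix $l>n^2$. The event $J=l$ requires one of the $n$ observations to exceed $b_{l-1}$, so $P_\nu\{J=l\}\le n2^{1-l}$. Also $\theta^\infty\{\mathbf X\}\le K^n\phi^\infty\{\mathbf X\}$. Let $E$ denote expectation under $\theta^\infty$.

In case (a), put $R_n=1-\mu^{(n)}\{\phi\}$, which is at most $P_\nu\{\mathbf X\}/(\varepsilon\phi^\infty\{\mathbf X\})$. Summing over the samples with $J=l$ gives

$$E(R_n;\,J=l)\le\varepsilon^{-1}K^n\,n2^{1-l}.$$

In case (b), put $R_n=\sum_{j<J}w_j$ and take $n\ge\|\alpha\|$. For $j<l$, the measure $\alpha_j$ agrees with $\alpha$ beyond $b_{l-1}$ and has at least as much total mass. Hence $P_{\mu_j}\{J=l\}\le n2^{1-l}$. On $J=l$, apply (3) to $\alpha_l$, using $\|\alpha_l\|+n\le3l$, to get $P_\mu\{\mathbf X\}\ge3^{-n}\phi^\infty\{\mathbf X\}/[l(l+1)]$. The same summation now gives

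$$E(R_n;\,J=l)\le l(l+1)(3K)^n\,n2^{1-l}.$$

Both bounds are summable over the pairs $(n,l)$ with $n<\sqrt l$. So in either case $\sum_nR_n1\{J_n>n^2\}$ is almost surely finite, and $R_n\to0$ almost surely. This proves (a). For (b), it remains to check (5). Its proof is unchanged, except that $n+1$ becomes $n+\|\alpha\|$ and $\phi\{1,\dots,j\}$ becomes $\phi\{1,\dots,b_j\}$. □

In the example of Freedman and Diaconis, $\alpha(i)=1/i^2$ and

$$\theta(i)=\phi(i)=1/[i(\log i)(\log\log i)^2]\quad\text{for all large } i.$$

Take $b_j=2^j$. Then $\alpha\{i:i>b_j\}/\|\alpha\|\le2^{-j}$, while $\theta\{i:i>b_j\}\sim1/\log j$. Their relative entropy condition forces $\phi(i)>0$ wherever $\theta(i)>0$. As the two laws differ at only finitely many places, a constant $K$ exists. Part (a) thus answers their question, and part (b) gives an almost sure version for a countable mixture with these tails.

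REMARK. The hypotheses of Proposition 3 can be met, with $\theta\neq\phi$, for every prior $\nu$. Suitable $b_j$ exist because the mean of $\nu$ is a probability. Let $\theta$ put mass $j^{-1/3}-(j+1)^{-1/3}$ at $b_j+1$, and take $\phi=(\theta+\delta_1)/2$. So any prior on $\Lambda$ can be made inconsistent at some $\theta$ by mixing in one suitably chosen point mass, of arbitrarily small weight.
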